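\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tri}{\triangleq}

\title{\LARGE \bf The Gray-Wyner Rate Region of Multivariate Gaussian Sources: A Short Proof of Gaussian Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers the lossy Gray-Wyner network for jointly Gaussian random variables (RVs) $X_1:\Omega\to\R^{p_1}$ and $X_2:\Omega\to\R^{p_2}$, with positive definite joint covariance and square-error distortions. A short proof is given of the theorem, stated by Stylianou, Charalambous and van Schuppen, that jointly Gaussian auxiliary RVs generate the whole rate region. From any auxiliary RV with finite common rate, the proof constructs one Gaussian auxiliary RV that has the same common rate and, at every distortion level, no larger private rates. The construction is a single matrix differential equation, in which Gaussian noise is added to the source at a speed equal to the inverse Fisher information matrix. It also follows that an auxiliary RV of dimension $p_1+p_2$ suffices, and that the resulting region needs no closure.
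\end{abstract}

\section{Introduction, Earlier Work, Main Results}

In the network of Gray and Wyner \cite{GW}, an encoder observes independent copies of a pair $(X_1,X_2)$. It sends a common message of rate $R_0$ to two decoders, and a private message of rate $R_i$ to decoder $i$, which must reproduce $X_i$ within distortion $\Delta_i\ge0$. Throughout this paper, $X_i:\Omega\to\R^{p_i}$, $p\tri p_1+p_2$, and
\begin{equation}
X\tri\begin{pmatrix}X_1\\X_2\end{pmatrix}\in G(0,Q),\qquad Q\succ0, \label{source}
\end{equation}
that is, $X$ is Gaussian with mean zero and covariance $Q$. Distortion is measured by the square error.

Let $\mathcal P$ be the set of distributions $\bP_{X,W}$ with $X$-marginal \eqref{source}, where the auxiliary RV $W$ takes values in an arbitrary measurable space. The conditional rate distortion function (RDF) $R_{X_i|W}(\Delta_i)$ is the infimum of $I(X_i;\widehat X_i|W)$ over test channels $\bP_{\widehat X_i|X_i,W}$ with $\E\|X_i-\widehat X_i\|^2\le\Delta_i$. Put
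\begin{align*}
\mathcal R^{W}(\Delta_1,\Delta_2)\tri\big\{&(R_0,R_1,R_2)\in\R^3\,\big|\,R_0\ge I(X;W),\\
&R_i\ge R_{X_i|W}(\Delta_i),\ i=1,2\big\}.
\end{align*}
The coding theorem \cite[Theorem 8]{GW}, which is the starting point here as it is in \cite{SCS}, gives the achievable rate region as
\begin{equation}
\mathcal R(\Delta_1,\Delta_2)=\text{closure of }\bigcup_{\bP_{X,W}\in\mathcal P}\mathcal R^{W}(\Delta_1,\Delta_2). \label{region}
\end{equation}
Its supporting planes are described, for $\alpha_1,\alpha_2\ge0$, by
\begin{equation}
T(\alpha_1,\alpha_2)\tri\inf_{\mathcal P}\Big\{I(X;W)+\sum_{i=1}^2\alpha_iR_{X_i|W}(\Delta_i)\Big\}. \label{T}
\end{equation}
The question is whether $\mathcal P$ can be replaced by its subset $\mathcal P^{\rm G}$, in which $W$ is finite-dimensional and $(X,W)$ is jointly Gaussian.

For scalar sources, Viswanatha, Akyol and Rose \cite{VAR} and Xu, Liu and Chen \cite{XLC} studied the lossy common information. Sula and Gastpar \cite{SG} proved Gaussian optimality for the trade-off between $R_0$ and $R_1+R_2$, by convex duality and the doubling method of Geng and Nair \cite{GN}. Yu \cite{Yu} determined the whole scalar region explicitly.

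For multivariate sources, the sufficiency of $\mathcal P^{\rm G}$ in \eqref{region} and \eqref{T} is the main theorem of Stylianou, Charalambous and van Schuppen \cite[Theorems 3 and 4]{SCS}; see also \cite{CS}. We know of no other treatment of the whole multivariate region. The argument in \cite{SCS} bounds $I(X;W)$ and the RDFs from below, and observes that the bounds are tight for Gaussian $W$. These bounds depend on the distribution of $W$, so their tightness does not by itself yield a Gaussian auxiliary RV as good as a given one. The bound on $I(X;W)$ suggests matching the conditional covariance, but this can increase a private rate (Remark~\ref{rem:match}). The proof below chooses a different covariance, and uses no result of \cite{SCS,CS}.

{\it Main Results.} For the source \eqref{source} and square-error distortions, the following are proved.\\
(1) Theorem~\ref{th:entropy}: if $I(X;W)<\infty$, then there is a Gaussian auxiliary RV which preserves the conditional entropy of $X$ and does not increase that of any linear image of $X$.\\
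(2) Theorem~\ref{th:rdf}: such a comparison of entropies implies a comparison of the conditional RDFs.\\
(3) Theorem~\ref{th:main}: $\mathcal P^{\rm G}$ suffices in \eqref{region} and \eqref{T}, and both are parametrized by $Q_{X_1|W}$, $Q_{X_2|W}$ and $Q_{X_1,X_2|W}$. This is the main theorem of \cite{SCS}. In addition, one replacement of dimension $p$ serves all distortions and weights, and the closure in \eqref{region} is redundant.

Beyond basic properties of entropy, the proof needs only de Bruijn's identity and Peano's existence theorem. In contrast to the doubling method, it needs no optimal $W$, no tensorization, no characterization of Gaussian distributions, and no Lagrange multipliers.

Several ideas are borrowed. Letting a differential equation govern the added noise goes back to the proof of the entropy power inequality by Stam \cite{Stam} and Blachman \cite{Blachman}. Heat flow was applied to Brascamp-Lieb inequalities in \cite{CLL,BCCT}, and through the Fisher information of linear images in \cite{CC}. The projection in Theorem~\ref{th:rdf} is of the kind used by Rahman and Wagner \cite{RW}. Remark~\ref{rem:related} describes the results closest to Theorem~\ref{th:entropy}. What we have not seen elsewhere is equation \eqref{ode}, which treats all linear images at once.

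\section{Gaussian Comparison of Conditional Entropies and RDFs}

{\it Notation.} Differential entropy is denoted by $H$, and logarithms are natural. The $k\times k$ identity matrix is $I_k$, and $\preceq$ is the positive semidefinite order on symmetric matrices. The entropy of $G(0,M)$ is
\[
g(M)\tri\tfrac12\ln\det(2\pi eM),
\]
with $g(M)=-\infty$ for singular $M$. It bounds the entropy of every RV with second-moment matrix $M$. We write $Q_{X|W}$ for the covariance of $X-\E[X|W]$; its blocks are $Q_{X_1|W}$, $Q_{X_2|W}$ and $Q_{X_1,X_2|W}$. By convention, $\inf\emptyset=\infty$ and $0\cdot\infty=0$.

We first recall three standard properties of Fisher information. Fix $\bP_{X,W}\in\mathcal P$. For $\Sigma\succ0$, let
\[
Y=X+Z,\qquad Z\in G(0,\Sigma)\ \text{ independent of }(X,W).
\]
For $A\in\R^{k\times p}$ of rank $k$, let $f_A(\cdot|w)$ be the density of $AY$ given $W=w$. Let $\rho_A\tri(\nabla\ln f_A)(AY|W)$ be its score, and
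\[
F_A(\Sigma)\tri H(AY|W),\qquad J_A(\Sigma)\tri\E[\rho_A\rho_A^T].
\]
The subscript is dropped when $A=I_p$. Part (a) below is de Bruijn's identity, (b) contains the Cram\'er-Rao bound, and (c) is the data processing inequality for Fisher information \cite{Zamir}.

\begin{lemma}\label{lem}
On the cone $\Sigma\succ0$ the following hold.\\
(a) $J_A$ is continuous, and $dF_A=\frac12\trace(J_A\,A\,d\Sigma\,A^T)$.\\
(b) $J$ is invertible, and $\Sigma\preceq J^{-1}\preceq\Sigma+Q$.\\
(c) $J_A\preceq(AJ^{-1}A^T)^{-1}$.
\end{lemma}

\begin{proof}
Put $S=A\Sigma A^T$. Differentiating the Gaussian kernel gives
\begin{equation}
\rho_A=-\E[S^{-1}AZ\,|\,AY,W]. \label{score}
\end{equation}
By Jensen's inequality, $\E[\rho_A\rho_A^T|W]\preceq S^{-1}$.

(a) Let $\mu$ be a distribution on $\R^k$ with finite second moments, and let $f$ be the density of $\mu*G(0,S)$. De Bruijn's identity, in matrix form \cite{PV}, says that the entropy of $f$ has gradient $\frac12\int\nabla f\,\nabla f^T/f$ with respect to $S\succ0$. This gradient is continuous.\footnote{Let $\phi_S$ be the density of $G(0,S)$. For $S$ in a compact subset of the cone, $\|\nabla f\|^2/f\le\mu*(\|\nabla\phi_S\|^2/\phi_S)\le c\,\mu*\phi_{c'I_k}$ with constants $c,c'$, so dominated convergence applies.} Apply this to the distribution of $AX$ given $W=w$, and average over $w$. The bound $S^{-1}$, which is uniform in $w$, permits differentiation under the average and preserves continuity.

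(b) We have seen that $J\preceq\Sigma^{-1}$. By \eqref{score}, $\E[\rho Y^T]=-I_p$. Hence $J-(\Sigma+Q)^{-1}$ is the second-moment matrix of $\rho+(\Sigma+Q)^{-1}Y$, and so is positive semidefinite.

(c) Let $B=J^{-1}A^T(AJ^{-1}A^T)^{-1}$. Since $AB=I_k$, the centered Gaussian RV $B^T\Sigma^{-1}Z-S^{-1}AZ$ is uncorrelated with $AZ$, and hence independent of $(AZ,X,W)$. Thus \eqref{score} gives $\rho_A=\E[B^T\rho\,|\,AY,W]$. By Jensen's inequality, $J_A\preceq B^TJB=(AJ^{-1}A^T)^{-1}$.
\end{proof}

The next theorem selects the conditional covariance of the Gaussian auxiliary RV.

\begin{theorem}\label{th:entropy}
Let $\bP_{X,W}\in\mathcal P$ with $I(X;W)<\infty$. There exists $K$, with $0\prec K\preceq Q$, such that
\begin{equation}
H(X|W)=g(K),\qquad H(AX|W)\ge g(AKA^T) \label{compare}
\end{equation}
for every $1\le k\le p$ and every $A\in\R^{k\times p}$ of rank $k$.
\end{theorem}

\begin{proof}
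Fix $\varepsilon>0$, and let the noise covariance evolve by
\begin{equation}
\frac{d}{dt}\Sigma_t=J(\Sigma_t)^{-1},\qquad\Sigma_0=\varepsilon I_p. \label{ode}
\end{equation}
The right side is continuous on the cone $\Sigma\succ0$, so Peano's theorem provides a solution; uniqueness is not needed. By Lemma~\ref{lem}(b),
\[
0\preceq\frac{d}{dt}\big(e^{-t}\Sigma_t\big)\preceq e^{-t}Q,
\]
and therefore $\varepsilon I_p\preceq e^{-t}\Sigma_t\preceq Q+\varepsilon I_p$. On bounded time intervals the solution thus stays in a compact subset of the cone, so it extends to all $t\ge0$. As $t\to\infty$, $e^{-t}\Sigma_t$ increases to a limit $K_\varepsilon$, with $0\prec K_\varepsilon\preceq Q+\varepsilon I_p$.

By Lemma~\ref{lem}(a) and (c),
\begin{equation}
\frac{d}{dt}F_A(\Sigma_t)=\frac12\trace\big(J_A\,AJ^{-1}A^T\big)\le\frac k2, \label{speed}
\end{equation}
with equality for $A=I_p$. Conditioning on $X$ gives $F_A(\Sigma_t)\ge g(A\Sigma_tA^T)$, and the maximum entropy bound gives $F_A(\Sigma_t)\le g(A(\Sigma_t+Q)A^T)$. Subtracting $kt/2$,
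\begin{align*}
g\big(e^{-t}A\Sigma_tA^T\big)&\le F_A(\Sigma_t)-\frac{kt}2\\
&\le g\big(e^{-t}A(\Sigma_t+Q)A^T\big).
\end{align*}
Both outer terms tend to $g(AK_\varepsilon A^T)$. By \eqref{speed}, the middle term is nonincreasing in $t$, and constant for $A=I_p$. Hence
\begin{equation}
F_A(\varepsilon I_p)\ge g(AK_\varepsilon A^T),\ \text{ with equality for }A=I_p. \label{eps}
\end{equation}

It remains to let $\varepsilon\to0$. With $\Sigma=\varepsilon I_p$,
\[
H(AX|W)\le F_A(\varepsilon I_p)=H(AY)-I(AY;W).
\]
Here $H(AY)\to H(AX)$, since both RVs are Gaussian. Also $\liminf I(AY;W)\ge I(AX;W)$, by Fatou's lemma and the weak lower semicontinuity of relative entropy \cite{Posner}, applied to the pairs $(\bP_{AY|W=w},\bP_{AY})$. Thus $F_A(\varepsilon I_p)\to H(AX|W)$.

Choose a sequence $\varepsilon\to0$ along which $K_\varepsilon$ converges to some $K$; this choice does not involve $A$. Then $0\preceq K\preceq Q$, and the equality in \eqref{eps} gives
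\[
g(K)=H(X|W)=g(Q)-I(X;W)>-\infty.
\]
So $K\succ0$, and \eqref{compare} is the limit of \eqref{eps}.
\end{proof}

\begin{remark}\label{rem:related}
Without conditioning, and for a vector with independent components, a comparison of the form \eqref{compare} is the inequality of Zamir and Feder \cite{ZF}. Aras and Courtade \cite[Theorem 1]{AC} give Gaussian comparisons, allowing dependence, for a fixed weighted sum of entropies of linear images. They use the forward-reverse Brascamp-Lieb inequality and a minimax theorem. Gaussian optimality for such weighted sums is proved by doubling in \cite{LCCV}. In Theorem~\ref{th:entropy} one matrix $K$ serves every $A$, so that $A$ may be chosen after the test channel is given. The next proof relies on this.
\end{remark}

We now pass from entropies to RDFs. For $M\succ0$ and $\Delta\ge0$, define
\begin{equation}
r(M,\Delta)\tri\inf_{\substack{0\prec D\preceq M\\ \trace(D)\le\Delta}}\ \frac12\ln\frac{\det M}{\det D}. \label{r}
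\end{equation}

\begin{theorem}\label{th:rdf}
Let $\bP_{X,W}\in\mathcal P$, $i\in\{1,2\}$, $\Delta\ge0$, and let $M\succ0$ be a $p_i\times p_i$ matrix.\\
(a) If $H(AX_i|W)\ge g(AMA^T)$ for every $A$ of full row rank with $p_i$ columns, then $R_{X_i|W}(\Delta)\ge r(M,\Delta)$.\\
(b) If $(X_i,W)$ is jointly Gaussian and $Q_{X_i|W}=M$, then $R_{X_i|W}(\Delta)=r(M,\Delta)$.
\end{theorem}

\begin{proof}
(a) Consider any test channel with $I(X_i;\widehat X_i|W)<\infty$ and $\trace(C)\le\Delta$, where $C$ is the second-moment matrix of $X_i-\widehat X_i$. Choose an invertible $L$ such that
\[
LML^T=I_{p_i},\qquad LCL^T=\diag(c_j),
\]
and define $D$ by $LDL^T=\diag(\min\{c_j,1\})$. Then $D\preceq M$ and $D\preceq C$, so $\trace(D)\le\Delta$.

If all $c_j\ge1$, then $D=M$ and $r(M,\Delta)=0$. Otherwise, let $A$ consist of the rows of $L$ for which $c_j<1$. Then
\begin{align*}
I(X_i;\widehat X_i|W)&\ge H(AX_i|W)-H(AX_i|\widehat X_i,W)\\
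&\ge H(AX_i|W)-H\big(A(X_i-\widehat X_i)\big)\\
&\ge g(AMA^T)-g(ACA^T)\\
&=\frac12\sum_{j:\,c_j<1}\ln\frac1{c_j}=\frac12\ln\frac{\det M}{\det D}.
\end{align*}
The first inequality is data processing, the second holds because conditioning reduces entropy, and the third uses the hypothesis and the maximum entropy bound. The left side is finite, so $D\succ0$, and $D$ is admissible in \eqref{r}.

(b) The hypothesis of (a) holds with equality, which gives one inequality. For the other, let $D$ be admissible in \eqref{r}. Take $U\in G(0,M-D)$ and $V\in G(0,D)$, with $U,V,W$ independent, and use the realization
\[
\widehat X_i=\E[X_i|W]+U,\qquad X_i=\widehat X_i+V.
\]
It has the given marginal $\bP_{X_i,W}$, distortion $\trace(D)$, and $I(X_i;\widehat X_i|W)=g(M)-g(D)$.
\end{proof}

\section{Rate Region of the Gray-Wyner Network}

Let $\mathcal K\tri\{K\,|\,0\prec K\preceq Q\}$. For $K\in\mathcal K$, define a Gaussian auxiliary RV $W_K$ by the realization
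\begin{equation}
X=(Q-K)^{1/2}W_K+Z_K, \label{real}
\end{equation}
where $W_K\in G(0,I_p)$ and $Z_K\in G(0,K)$ are independent. Then $\bP_{X,W_K}\in\mathcal P^{\rm G}$ and $Q_{X|W_K}=K$. Thus the blocks of $K$ are the three conditional covariances,
\[
K_i=Q_{X_i|W_K},\ \ i=1,2,\qquad K_{12}=Q_{X_1,X_2|W_K}.
\]
The common rate $I(X;W_K)=g(Q)-g(K)$ equals
\[
r_0(K)\tri\frac12\ln\frac{\det Q}{\det(K_2)\det(K_1-K_{12}K_2^{-1}K_{12}^T)},
\]
where the denominator is $\det K$. By Theorem~\ref{th:rdf}(b), the private rates are $R_{X_i|W_K}(\Delta_i)=r(K_i,\Delta_i)$.

\begin{theorem}\label{th:main}
Consider the source \eqref{source} with square-error distortions.\\
(a) For every $\bP_{X,W}\in\mathcal P$ with $I(X;W)<\infty$ there exists $K\in\mathcal K$ such that, for $i=1,2$ and all $\Delta\ge0$,
\[
I(X;W_K)=I(X;W),\qquad R_{X_i|W_K}(\Delta)\le R_{X_i|W}(\Delta).
\]
(b) For all $\Delta_1,\Delta_2\ge0$,
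\begin{align*}
\mathcal R(\Delta_1,\Delta_2)&=\bigcup_{\bP_{X,W}\in\mathcal P^{\rm G}}\mathcal R^W(\Delta_1,\Delta_2)\\
&=\bigcup_{K\in\mathcal K}\big\{(R_0,R_1,R_2)\in\R^3\,\big|\,R_0\ge r_0(K),\\
&\hspace{2.1cm}R_i\ge r(K_i,\Delta_i),\ i=1,2\big\}.
\end{align*}
(c) For all $\Delta_1,\Delta_2\ge0$ and $\alpha_1,\alpha_2\ge0$, the infimum in \eqref{T} may be restricted to $\mathcal P^{\rm G}$, and
\[
T(\alpha_1,\alpha_2)=\inf_{K\in\mathcal K}\Big\{r_0(K)+\sum_{i=1}^2\alpha_i\,r(K_i,\Delta_i)\Big\}.
\]
\end{theorem}

\begin{proof}
(a) Take $K$ from Theorem~\ref{th:entropy}. Then $I(X;W)=g(Q)-g(K)=I(X;W_K)$. Applied to matrices of the form $(A\ \ 0)$ and $(0\ \ A)$, inequality \eqref{compare} is the hypothesis of Theorem~\ref{th:rdf}(a) with $M=K_1$ and $M=K_2$, respectively. Hence $R_{X_i|W}(\Delta)\ge r(K_i,\Delta)=R_{X_i|W_K}(\Delta)$.

(b), (c) An auxiliary RV with $I(X;W)=\infty$ contributes nothing to \eqref{region} or \eqref{T}. By (a), the union in \eqref{region} and the infimum in \eqref{T} are therefore the same over $\mathcal P$, over $\mathcal P^{\rm G}$, and over the realizations \eqref{real}. This proves (c), and it proves (b) up to closure, which is the form stated in \cite{SCS}.

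To see that the union is closed, let triples $R^{(n)}$ in it converge to $R\in\R^3$, and let $K^{(n)}$ be their parameters. Choose $D_i^{(n)}$ admissible for $r(K_i^{(n)},\Delta_i)$ and within $1/n$ of the infimum. These matrices are bounded, so along a subsequence they converge to $K$ and $D_i$. In the limit, $0\preceq K\preceq Q$, $0\preceq D_i\preceq K_i$, $\trace(D_i)\le\Delta_i$, and
\[
\det K\ge e^{-2R_0}\det Q,\qquad\det D_i\ge e^{-2R_i}\det K_i.
\]
Hence $K\succ0$ and $D_i\succ0$, and $R$ lies in the set indexed by $K$.
\end{proof}

\begin{remark}\label{rem:match}
In part (a), one cannot in general take $K=Q_{X|W}$. Let $X_1$ be scalar with variance $1$, and let $W$ be the indicator of $\{|X_1|>1\}$. By symmetry, $\E[X|W]=0$, so $Q_{X|W}=Q$. The RV $W_Q$ is independent of $X$, and $R_{X_1|W_Q}(\Delta)=\frac12\ln(1/\Delta)$ for $0<\Delta\le1$. The variances $\sigma_w^2$ of $X_1$ given $W=w$ satisfy $0<\sigma_0^2<1<\sigma_1^2$ and $\E[\sigma_W^2]=1$. For $0<\Delta\le\sigma_0^2$, the Gaussian upper bound on the RDF and the strict concavity of the logarithm give
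\[
R_{X_1|W}(\Delta)\le\frac12\E\Big[\ln\frac{\sigma_W^2}{\Delta}\Big]<R_{X_1|W_Q}(\Delta).
\]
\end{remark}

\begin{remark}
The RV $W_K$ makes $X_1$ and $X_2$ conditionally independent exactly when $K_{12}=0$. Imposing this in (b) and (c) gives the subset of the rate region, and the upper bound on $T$, of \cite[Corollary 1]{SCS}.
\end{remark}

\section{Concluding Remarks}

For nondegenerate Gaussian sources with square-error distortions, the optimality of Gaussian auxiliary RVs in the Gray-Wyner network reduces to inequality \eqref{speed}. Along the flow \eqref{ode}, the conditional entropy of the noisy source grows at speed exactly $1/2$ per dimension, and that of a linear image grows no faster. The rescaled noise covariance then converges, and as the initial noise vanishes it yields the required conditional covariance. The finite-dimensional optimization over $K$ in Theorem~\ref{th:main} is not solved in closed form here.

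\end{document}
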